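\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Freezing Limits\\ for Beta-Cauchy Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\beta$-Cauchy ensembles of types $A_{N-1}$ and $B_N$ are heavy-tailed relatives of the
$\beta$-Hermite and Laguerre ensembles. Voit showed that, for fixed $N$ and after a linear rescaling,
they converge weakly to non-Gaussian laws on half spaces when the multiplicities tend to infinity
(in type~B with a fixed positive ratio). We give one short proof for both types. It consists of a
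projective change of variables followed by dominated convergence, and it yields convergence in total
variation. We recover the explicit limit densities, with a factor~$2$ corrected in type~B.
For $N\ge2$ the argument also covers type $D_N$, and type $B_N$ with the multiplicity of the short
roots kept fixed.

\medskip\noindent
\emph{2020 Mathematics Subject Classification:} 60F05; 60B20; 33C45
\end{abstract}

\section{Introduction}

The standard Cauchy distribution on $\R$ is invariant under $x\mapsto1/x$. More generally,
projective transformations of $\R^N$ map Cauchy distributions to Cauchy distributions; see~\cite{KM}.
In this paper we apply such a transformation to the $\beta$-Cauchy ensembles, also called
Cauchy--Bessel distributions. Their densities have the form
\begin{equation}\label{density}
f_k(y)=c_k\,\frac{w(y)^k}{(1+\|y\|^2)^{k\gamma+(N+1)/2}},\qquad k>0,
\end{equation}
where $c_k$ is a norming constant, and the weight $w$ lives on a Weyl chamber and is homogeneous of
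degree $2\gamma$. On the chambers of types $A_{N-1}$ and $B_N$, the weights are
\begin{equation}\label{weights}
w^A(y)=\prod_{i<j}(y_i-y_j)^2,\qquad
w^B(y)=\prod_{i<j}\big(y_i^2-y_j^2\big)^2\prod_{i=1}^N y_i^{2\nu}
\end{equation}
with a fixed $\nu>0$. These distributions arise when Bessel processes starting at the origin are
subordinated by an inverse Gaussian L\'evy process; see \cite{RV,V2}.

The main results of Voit \cite[Theorems 3.8 and 4.4]{V2} describe the freezing limit $k\to\infty$
for fixed~$N$. One contracts $\R^N$ by the factor $1/\sqrt k$ in the direction of a vector $r$ which is
built from the zeros of a Hermite or Laguerre polynomial. The distributions \eqref{density} then
converge weakly to an explicit law on the half space $\{y\colon\ip yr\ge0\}$.

Two proofs are given in \cite{V2}, and we know of no others. The first one, written out for type~A,
expands the density and finds the asymptotics of the norming constant separately. This requires a
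Selberg-type integral, the discriminant of the Hermite polynomial and Stirling's formula, and a further
computation then shows that no mass is lost. The second one, written out for type~B, transfers the
Gaussian freezing theorem of \cite{DE,V1} through the subordination by Fourier analysis.
Both proofs take the spectrum of the Gaussian covariance matrix from~\cite{AV}.
For recent work on the Gaussian case we refer to~\cite{NTW}.

We shall prove both theorems at once by the substitution
\[
y=\frac{\sqrt k\,r+v}{s},\qquad s>0,\quad v\perp r.
\]
All powers of $s$ cancel against the Jacobian. What remains tends to a Gaussian function of $(s,v)$,
and the inequalities $1+x\le {\rm e}^x$ and $(1+x)^p\ge1+px$ provide an integrable majorant.
The limit theorem follows, even in total variation, and the value of $c_k$ never enters.
We need no Selberg integral, discriminant, Stirling formula, subordination, Fourier transform or
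Gaussian freezing theorem. Of the Hermite and Laguerre polynomials we use only their differential
equations and the fact that their zeros are simple and lie in the interval of orthogonality.
The one determinant which appears in the limit density is computed below in a few lines.

Several ingredients are known. The equations for $r$ go back to Stieltjes; see
\cite[Section~6.7]{S}, and \cite{AM} for arbitrary root systems. In the Gaussian case, the expansion of
$\ln w$ at $r$ and its estimate by the linear term are used in \cite{V1}, and the convergence of the
norming constants is deduced from dominated convergence in \cite[Section~2]{AV}.
The eigenvalues in Lemma~\ref{zeros} are known as well, see \cite{ABCOP,AV,CS}, and our derivation of
them is a variant of an argument of Loris and Sasaki \cite[Proposition~2.3 and Section~4]{LS}.
Our contribution is the substitution above together with the majorant, which make a direct argument
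possible in spite of the heavy tails.

In Section~\ref{s2} we fix the notation. Section~\ref{s3} contains the limit theorem and its proof,
and in Section~\ref{s4} we insert the data of the types A and~B. This completes the proof of the two
theorems of Voit. Section~\ref{s5} is a supplement on type~D and on a boundary case of type~B.
Our formulas differ from those printed in \cite{V2} in two respects, which are explained in
Remarks~\ref{factor} and~\ref{lastremark}.

The name Cauchy ensemble is also in use for the Hua--Pickrell measures. These are not considered
here; their freezing limits are studied in~\cite{AuV}.

\section{Cauchy--Bessel distributions}\label{s2}

Let $R_+$ be a finite nonempty set of vectors in $\R^N$ for which the open cone
\[
C:=\big\{y\in\R^N\colon \ip\alpha y>0\ \text{for all}\ \alpha\in R_+\big\}
\]
is nonempty, and let $m_\alpha>0$ for $\alpha\in R_+$. With $x_+:=\max(x,0)$ we put
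\[
w(y):=\prod_{\alpha\in R_+}\ip\alpha y_+^{2m_\alpha},\qquad \gamma:=\sum_{\alpha\in R_+}m_\alpha.
\]
As $w(y)^k=O\big(\|y\|^{2k\gamma}\big)$, there is a unique $c_k>0$ for which \eqref{density} is a
probability density on $\R^N$. It vanishes outside~$C$. The weights \eqref{weights} belong to the
following data.
\begin{itemize}\itemsep=0pt
\item Type $A_{N-1}$, $N\ge2$: The set $R_+$ consists of the $e_i-e_j$, $i<j$, with $m_\alpha=1$.
Here $C=\{y_1>\dots>y_N\}$ and $\gamma=N(N-1)/2$.
\item Type $B_N$, $N\ge1$: The set $R_+$ consists of the $e_i\pm e_j$, $i<j$, with $m_\alpha=1$, and
of the $e_i$ with $m_\alpha=\nu>0$. Here $C=\{y_1>\dots>y_N>0\}$ and $\gamma=N(N+\nu-1)$.
The multiplicities are $(k_1,k_2)=(\nu k,k)$, and $k$ is called $\beta$ in~\cite{V2}.
\end{itemize}

We call $r\in C$ an \emph{equilibrium} if it is a zero of the vector field
\[
F(x):=x-2\sum_{\alpha\in R_+}\frac{m_\alpha\,\alpha}{\ip\alpha x},\qquad x\in C.
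\]
For the types A and B, equilibria are given in Lemma~\ref{zeros}. Fix an equilibrium $r$.
The Jacobian matrix of $F$ at $r$ is the symmetric, positive definite matrix
\begin{equation}\label{defS}
S:=I+2\sum_{\alpha\in R_+}\frac{m_\alpha\,\alpha\alpha^{\rm T}}{\ip\alpha r^2}.
\end{equation}
In terms of the linear forms $a_\alpha(y):=\ip\alpha y/\ip\alpha r$, the equation $F(r)=0$ and
\eqref{defS} read
\begin{equation}\label{forms}
2\sum_{\alpha}m_\alpha a_\alpha(y)=\ip yr,\qquad
y^{\rm T}Sy=\|y\|^2+2\sum_\alpha m_\alpha a_\alpha(y)^2,\qquad y\in\R^N.
\end{equation}
We apply the first identity to $y=r$ and to $y\in C$, and we apply \eqref{defS} to $r$. This gives
\begin{equation}\label{facts}
\|r\|^2=2\gamma,\qquad C\subset\mathbb H:=\big\{y\in\R^N\colon\ip yr>0\big\},\qquad Sr=2r.
\end{equation}
In particular, $S$ leaves $r^\perp$ invariant and has the determinant $\frac12\det S$ there.

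Finally, let $p_r$ and $\Pi$ be the orthogonal projections onto $\R r$ and $r^\perp$ respectively.
The rescaling of \cite{V2} is the linear map
\[
\phi_k(y):=\frac1{\sqrt k}\,p_r(y)+\Pi y.
\]

\section{The limit theorem}\label{s3}

Let $Z$ be the absolute value of a standard normal random variable. Let $V$ be independent of $Z$, with
values in $r^\perp$ and with a density proportional to $\exp\big({-}v^{\rm T}Sv/2\big)$ there.
As a random vector in $\R^N$, $V$ has the distribution $\mathcal N\big(0,\Pi S^{-1}\Pi\big)$.
For $N=1$ this means $V=0$.

\begin{Theorem}\label{main}
In the setting of Section~{\rm\ref{s2}}, let $r$ be an equilibrium, and let $X_k$ have the
density~$f_k$. Then, for $k\to\infty$, the distribution of $\phi_k(X_k)$ converges in total variation,
and hence weakly, to the distribution $\mu$ of $(r+V)/Z$. This limit satisfies
\begin{equation}\label{mixture}
\mu=\frac1{\sqrt{2\pi}}\int_0^\infty\mathcal N\big(\sqrt t\,r,\;t\,\Pi S^{-1}\Pi\big)\,
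t^{-3/2}{\rm e}^{-1/(2t)}\,{\rm d}t.
\end{equation}
Its support is the closure of $\mathbb H$, and its Lebesgue density is
\begin{equation}\label{limit}
f(y)=\sqrt{2\det S}\,\Big(\frac\gamma\pi\Big)^{N/2}\frac{{\rm e}^{2\gamma}}{\|p_r(y)\|^{N+1}}
\exp\bigg({-}\frac{\gamma\,(1+y^{\rm T}Sy)}{\|p_r(y)\|^2}\bigg),\qquad y\in\mathbb H.
\end{equation}
\end{Theorem}

\begin{proof}
\emph{The substitution.}
The map $\psi(s,v):=(r+v)/s$ is a diffeomorphism from $E:={]0,\infty[}\times r^\perp$ onto $\mathbb H$.
In orthonormal coordinates adapted to $\R r\oplus r^\perp$ it is $(s,v)\mapsto(\|r\|/s,v/s)$, so its
Jacobian determinant has the absolute value $\|r\|s^{-N-1}$. As $C\subset\mathbb H$, we can define
$(Z_k,V_k):=\psi^{-1}(\phi_k(X_k))$. For $y=\phi_k^{-1}(\psi(s,v))=\big(\sqrt k\,r+v\big)/s$ and
$q:=\big(s^2+\|v\|^2\big)/2$, we have by~\eqref{facts}
\[
\ip\alpha y=\frac{\sqrt k\,\ip\alpha r}{s}\Big(1+\frac{a_\alpha(v)}{\sqrt k}\Big),\qquad
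1+\|y\|^2=\frac{2k\gamma}{s^2}\Big(1+\frac q{k\gamma}\Big).
\]
The numerator of \eqref{density}, its denominator and the Jacobian thus contribute the factors
$s^{-2k\gamma}$, $s^{2k\gamma+N+1}$ and $s^{-N-1}$, whose product is~$1$.
Hence $(Z_k,V_k)$ has the density $g_k/\int_E g_k$ on $E$, where
\[
g_k(s,v):=\Big(1+\frac q{k\gamma}\Big)^{-k\gamma-(N+1)/2}
\prod_\alpha\Big(1+\frac{a_\alpha(v)}{\sqrt k}\Big)_+^{2km_\alpha}.
\]

\emph{Dominated convergence.}
For $v\in r^\perp$ we have $\sum_\alpha m_\alpha a_\alpha(v)=0$ by \eqref{forms}. We use this twice.
First, the linear terms cancel when we apply $\ln(1+x)=x-x^2/2+O\big(x^3\big)$ to the product.
Therefore, for each fixed $(s,v)\in E$,
\[
\lim_{k\to\infty}g_k(s,v)=\exp\Big({-}q-\sum_\alpha m_\alpha a_\alpha(v)^2\Big)
=\exp\Big({-}\frac{s^2+v^{\rm T}Sv}2\Big)=:g(s,v).
\]
Second, $(1+x)_+\le{\rm e}^x$ shows that the product is at most
$\exp\big(2\sqrt k\sum_\alpha m_\alpha a_\alpha(v)\big)=1$. For $k\gamma\ge N$, Bernoulli's inequality
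gives $(1+q/(k\gamma))^{k\gamma/N}\ge1+q/N$, and so
\begin{equation}\label{majorant}
0\le g_k(s,v)\le(1+q/N)^{-N}.
\end{equation}
The right-hand side is bounded and decays like $\|(s,v)\|^{-2N}$, so it is integrable over the
$N$-dimensional half space~$E$. Thus $g_k\to g$ in $L^1(E)$, and consequently
$g_k/\int_Eg_k\to g/\int_Eg$ in $L^1(E)$. This says that the distribution of $(Z_k,V_k)$ tends to
that of $(Z,V)$ in total variation. Taking images under $\psi$, we obtain the claimed convergence.

\emph{The formulas for $\mu$.}
The variable $Z^{-2}$ has the density $(2\pi)^{-1/2}t^{-3/2}{\rm e}^{-1/(2t)}$, and conditioning on it
gives \eqref{mixture}. Next, the density of $\mu$ at $y=\psi(s,v)$ is
$s^{N+1}g(s,v)/\big(\|r\|\int_Eg\big)$. By \eqref{facts},
\[
\int_Eg=\frac{(2\pi)^{N/2}}{\sqrt{2\det S}},\qquad s=\frac{\sqrt{2\gamma}}{\|p_r(y)\|},\qquad
v^{\rm T}Sv=s^2\,y^{\rm T}Sy-4\gamma.
\]
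Inserting these values gives \eqref{limit}. As $\mu(\mathbb H)=1$ and $f>0$ on $\mathbb H$, the support
is as stated.
\end{proof}

\section{Limit theorems for the root systems $A_{N-1}$ and $B_N$}\label{s4}

It remains to find $r$ and $\det S$. For the types A and B, the components of $F$ are
\begin{equation}\label{FAB}
F_i^A(x)=x_i-\sum_{j\colon j\ne i}\frac2{x_i-x_j},\qquad
F_i^B(x)=x_i-\sum_{j\colon j\ne i}\frac{4x_i}{x_i^2-x_j^2}-\frac{2\nu}{x_i}.
\end{equation}
The Hermite polynomial $H=H_N$ has $N$ simple real zeros, and for $\nu>0$ the Laguerre polynomial
$L=L_N^{(\nu-1)}$ has $N$ simple positive zeros. These polynomials satisfy
\begin{equation}\label{ode}
H''-2xH'+2NH=0,\qquad xL''+(\nu-x)L'+NL=0;
\end{equation}
see \cite[Theorem~3.3.1, (5.5.2) and (5.1.2)]{S}.

\begin{Lemma}\label{zeros}\quad
\begin{enumerate}\itemsep=0pt
\item[$(1)$] In type $A_{N-1}$, let $z_1>\dots>z_N$ be the zeros of $H_N$ and $r_i:=\sqrt2\,z_i$.
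Then $r$ is an equilibrium, and the eigenvalues of $S$ are $1,2,\dots,N$.
\item[$(2)$] In type $B_N$, let $z_1>\dots>z_N$ be the zeros of $L_N^{(\nu-1)}$ and $r_i:=\sqrt{2z_i}$.
Then $r$ is an equilibrium, and the eigenvalues of $S$ are $2,4,\dots,2N$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Clearly $r\in C$. A polynomial $P$ of degree $N$ with the simple zeros $z_1,\dots,z_N$ satisfies
$P''(z_i)=2\sigma_iP'(z_i)$ with $\sigma_i:=\sum_{j\ne i}(z_i-z_j)^{-1}$. Hence \eqref{FAB} and
\eqref{ode} give
\[
F_i^A(r)=\sqrt2\,(z_i-\sigma_i)=0,\qquad r_iF_i^B(r)=2(z_i-\nu-2z_i\sigma_i)=0.
\]

Now let $d$ run through $1,2,\dots,N$ in type A and through $2,4,\dots,2N$ in type B, and put
$u_d(x):=\frac1d\sum_ix_i^d$. The $N$ vectors $\nabla u_d(r)=\big(r_1^{d-1},\dots,r_N^{d-1}\big)$ form a
basis of $\R^N$ by Vandermonde's determinant. By \eqref{FAB},
\begin{equation}\label{triangular}
\ip{F}{\nabla u_d}=d\,u_d-Q_d
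\end{equation}
on $C$, where
\[
Q_d^A=2\sum_{i<j}\frac{x_i^{d-1}-x_j^{d-1}}{x_i-x_j},\qquad
Q_d^B=4\sum_{i<j}\frac{x_i^d-x_j^d}{x_i^2-x_j^2}+2\nu\sum_ix_i^{d-2}.
\]
These are symmetric polynomials in the $x_i$ and in the $x_i^2$ respectively, of degree less than $d$
in~$x$. So $Q_d$ is a polynomial in those power sums $u_{d'}$ of our list which have $d'<d$, and
$\nabla Q_d(r)$ is a linear combination of their gradients at $r$.
Since $F(r)=0$, taking gradients in \eqref{triangular} at $r$ yields
\[
S\,\nabla u_d(r)=d\,\nabla u_d(r)-\nabla Q_d(r).
\]
Thus $S$ is triangular in our basis, with the numbers $d$ on the diagonal.
\end{proof}

We now insert Lemma~\ref{zeros} into Theorem~\ref{main}. In type A we write
${\bf z}:=(z_1,\dots,z_N)$. Then $p_r=p_{\bf z}$, $\|{\bf z}\|^2=\gamma=N(N-1)/2$ and $\det S=N!$,
and we obtain \cite[Theorem~3.8]{V2} with convergence in total variation.

\begin{Theorem}\label{thmA}
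Let $N\ge2$, let $X_k$ have the density \eqref{density} of type $A_{N-1}$, and take $r$ from
Lemma~{\rm\ref{zeros}(1)}. For $k\to\infty$, the distribution of $\phi_k(X_k)$ converges in total
variation to a probability measure with the support $\{y\colon\ip y{{\bf z}}\ge0\}$.
For $\ip y{{\bf z}}>0$, its density is
\begin{align*}
f(y)={}&\frac{\sqrt{N!}\,(N(N-1))^{N/2}\,{\rm e}^{N(N-1)}}
{\pi^{N/2}\,2^{(N-1)/2}\,\|p_{\bf z}(y)\|^{N+1}}\\
&\times\exp\Bigg({-}\frac{N(N-1)}{2\|p_{\bf z}(y)\|^2}
\bigg(1+\|y\|^2+\sum_{i<j}\frac{(y_i-y_j)^2}{(z_i-z_j)^2}\bigg)\Bigg).
\end{align*}
\end{Theorem}

In type B we have $\det S=2^NN!$, and by \eqref{defS} the entries of $S$ are, for $i\ne j$,
\[
S_{ii}=1+\frac{2\nu}{r_i^2}+\sum_{l\ne i}\bigg(\frac2{(r_i-r_l)^2}+\frac2{(r_i+r_l)^2}\bigg),\qquad
S_{ij}=\frac2{(r_i+r_j)^2}-\frac2{(r_i-r_j)^2}.
\]
So $S$ is the matrix $\Sigma^{-1}$ of \cite[Section~4]{V2}, and we obtain \cite[Theorem~4.4]{V2} in the
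following form.

\begin{Theorem}\label{thmB}
Let $N\ge1$ and $\nu>0$, let $X_k$ have the density \eqref{density} of type $B_N$, and take $r$ from
Lemma~{\rm\ref{zeros}(2)}. For $k\to\infty$, the distribution of $\phi_k(X_k)$ converges in total
variation to the probability measure \eqref{mixture}, whose support is $\{y\colon\ip yr\ge0\}$.
For $\ip yr>0$, its density is
\begin{equation}\label{limitB}
f(y)=\frac{\sqrt{2\,N!}\,(2N(N+\nu-1))^{N/2}\,{\rm e}^{2N(N+\nu-1)}}{\pi^{N/2}\,\|p_r(y)\|^{N+1}}
\exp\bigg({-}\frac{N(N+\nu-1)\,(1+y^{\rm T}Sy)}{\|p_r(y)\|^2}\bigg).
\end{equation}
\end{Theorem}

\begin{Remark}\label{factor}
The measure \eqref{mixture} is exactly the limit measure in \cite[Theorem~4.4]{V2}. The density printed
there agrees with \eqref{limitB} once $N(N+\nu-1)$ is replaced by $2N(N+\nu-1)$ throughout.
The reason is that \cite[Lemma~4.1]{V2} quotes $\|r\|^2=N(N+\nu-1)$, while the correct value is twice
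as large; see \eqref{facts} or \cite[Remark~3.6]{V1}. The case $N=1$ gives a direct check.
Here the density of $X_k/\sqrt k$ is proportional to $y^{-2}\big(1+1/\big(ky^2\big)\big)^{-\nu k-1}$,
which tends to $y^{-2}{\rm e}^{-\nu/y^2}$, and \eqref{limitB} equals
$2\sqrt{\nu/\pi}\,y^{-2}{\rm e}^{-\nu/y^2}$.
\end{Remark}

\section{The root system $D_N$ and an extremal $B_N$-case}\label{s5}

Let $N\ge2$. In type $D_N$, the set $R_+$ consists of the $e_i\pm e_j$, $i<j$, with $m_\alpha=1$.
Thus $C=\{y_1>\dots>y_{N-1}>|y_N|\}$ and $\gamma=N(N-1)$, and the vector field $F^D$ is given by the
second formula in \eqref{FAB} without its last term.

Let $F'$, $r'$ and $S'$ be the vector field, the equilibrium and the matrix of type $B_{N-1}$ with
$\nu=2$ from Section~\ref{s4}. Then $F^D(x',0)=(F'(x'),0)$. Therefore $r:=(r',0)$ is an equilibrium of
type $D_N$, and the symmetric matrix $S$ is block diagonal with the blocks $S'$ and
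$S_{NN}=1+4\sum_{i<N}r_i^{-2}$. In the sum $\sum_{i<N}F'_i(r')/r_i=0$ the interaction terms cancel in
pairs, which leaves $4\sum_{i<N}r_i^{-2}=N-1$. Hence $S_{NN}=N$, and Theorem~\ref{main} gives the
following version of \cite[Theorem~5.3]{V2}.

\begin{Theorem}\label{thmD}
Let $N\ge2$, and let $X_k$ have the density \eqref{density} of type $D_N$. For $k\to\infty$, the
distribution of $\phi_k(X_k)$ converges in total variation to the measure \eqref{mixture}.
Its density is \eqref{limit} with $\gamma=N(N-1)$ and $\det S=2^{N-1}N!$.
\end{Theorem}

We finally consider type $B_N$ with the multiplicities $(k_1,k_2)=(\kappa,k)$, where $\kappa\ge0$ stays
fixed. We keep $f_k$, $\gamma$, $r$, $\phi_k$, $Z$ and $V=\big(V^{(1)},\dots,V^{(N)}\big)$ from
type $D_N$. The Cauchy--Bessel density for these multiplicities is then proportional to
\begin{equation}\label{extremal}
f_k(y)\cdot{\bf 1}_{\{y_N>0\}}\,\big(1+\|y\|^2\big)^{-\kappa N}\prod_{i=1}^N|y_i|^{2\kappa}.
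\end{equation}

\begin{Theorem}\label{thmE}
Let $N\ge2$ and $\kappa\ge0$, and let $X_k$ have a density proportional to \eqref{extremal}.
Let $W>0$ be independent of $(Z,V)$ with a density proportional to $x^{2\kappa}{\rm e}^{-Nx^2/2}$.
For $k\to\infty$, the distribution of $\phi_k(X_k)$ converges in total variation to that of
\[
\big(r+\big(V^{(1)},\dots,V^{(N-1)},W\big)\big)/Z.
\]
\end{Theorem}

\begin{proof}
We make the substitution from the proof of Theorem~\ref{main}. The powers of $s$ also cancel in the
additional factor of \eqref{extremal}. Since $r_N=0$, this factor becomes a constant multiple of
\[
h_k(s,v):={\bf 1}_{\{v_N>0\}}\,|v_N|^{2\kappa}\,\Big(1+\frac q{k\gamma}\Big)^{-\kappa N}
\prod_{i<N}\Big|1+\frac{v_i}{\sqrt k\,r_i}\Big|^{2\kappa}.
\]
The $h_k$ tend pointwise to $h:={\bf 1}_{\{v_N>0\}}|v_N|^{2\kappa}$, and $h_k\le c\,(1+q)^{\kappa N}$
for $k\ge1$ with $c$ independent of~$k$. With $M:=N+\kappa N$, the argument for \eqref{majorant} gives
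$g_k\le(1+q/M)^{-M}$ for $k\gamma\ge M$. So $g_kh_k\to gh$ in $L^1(E)$ by dominated convergence.
As $e_N\in r^\perp$ and $Se_N=Ne_N$, the function $gh$ is proportional to the density of
$\big(Z,\big(V^{(1)},\dots,V^{(N-1)},W\big)\big)$. We normalize and take images under $\psi$ as before.
\end{proof}

\begin{Remark}\label{lastremark}
The limit in Theorem~\ref{thmD}, and the limit in Theorem~\ref{thmE} for $\kappa=0$, are the mixtures
given in \cite[Theorem~5.3 and Corollary~5.5]{V2}. The densities printed there are affected by the
factor~$2$ from Remark~\ref{factor}. Moreover, \cite[Corollary~5.5]{V2} states the same limit for all
fixed $\kappa\ge0$. This holds only for $\kappa=0$: under the limit law in Theorem~\ref{thmE}, the
ratio $\|r\|^2y_N/\ip yr$ has the distribution of $W$, whose second moment is $(2\kappa+1)/N$.
\end{Remark}

\end{document}
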